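# The Logarithmic Cost of Slot Alignment in Social-Aware VR Shopping and History-Independent Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In VR group shopping, each user sees $k$ distinct items in $k$ slots, and friends benefit from seeing the same item in the same slot. Ko et al. approximated the total utility within a constant factor and suggested that more slots may make the problem harder. We determine the effect of the slots on *regret*, the utility that users lose relative to their ideal configurations. For social utilities that do not depend on the item, we give a randomized $O(\log k)$-approximation and prove a matching $\Omega(\log k)$ Unique Games hardness.

The core of the paper is a pair of unconditional bounds. Any rule that arranges each $k$-subset of $m\ge 2k$ items in $k$ slots changes at least $1+\frac13\lfloor\log_2k\rfloor$ slots on average when one item is exchanged. Conversely, an explicit deterministic rule changes $O(\log k\,\log^* m)$ slots in the worst case, and $O(\log k)$ when $m$ is polynomial in $k$.

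These bounds close two known gaps. Strongly history-independent allocation at load $1-\varepsilon$ has optimal expected cost $\Theta(\log\varepsilon^{-1})$, for universes at least twice the table size. Memoryless assignment of $k$ workers has optimal switching cost $\Theta(\log k)$ when the number of tasks is between $2k$ and $\mathrm{poly}(k)$.

## 1 Introduction

A virtual store can show each shopper a different shelf. Friends who shop together, however, want to discuss what is in front of them, so their shelves should largely agree. Ko et al. [1] model this trade-off by the *Social-aware VR Group-Item Configuration* (SVGIC) problem. Each user receives $k$ distinct items, one per slot. She gains preference utility from her items, and social utility whenever a friend sees the same item in the same slot. They give a 4-approximation based on *Co-display Subgroup Formation* (CSF), a variant of Kleinberg–Tardos rounding [2].

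The new feature of SVGIC is that a user cannot see an item twice, which couples the slots. The cost of this coupling is left open in [1], whose hardness results use only $k=1$. Their experiments also measure each user's *regret*, and a 4-approximation of utility gives no multiplicative guarantee on it. If a group could be almost perfectly satisfied, can we find a configuration that nearly does so? The obstacle is already visible with two slots.

**Example 1.** Three friends insist on the item sets $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$. Each pair shares an item and could therefore disagree in just one slot. Achieving this for all three pairs would require placing $a,b,c$ in three different slots. Hence the friends disagree in $4/3$ slots per pair at best. ∎

We prove that this extra $1/3$ is paid again every time $k$ doubles, and that logarithmic cost is also sufficient. Our contributions are as follows.

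- **Lower bound (Theorem 1).** Every rule for arranging the $k$-subsets of $m\ge2k$ items changes at least $1+\frac13\lfloor\log_2k\rfloor\approx0.48\ln k$ slots on an average exchange. A randomized rule achieves $\ln k+3$ (Lemma 4). The lower bound extends to tables with spare slots.
- **Approximability of regret (Theorems 2 and 3).** For item-independent social utilities and no subgroup size limit, we give a randomized $O(\log k)$-approximation, a matching integrality gap, and matching Unique Games hardness. With teleportation discount $d_{\rm tel}$, all three bounds have order $1+(1-d_{\rm tel})\log k$.
- **Worst-case alignment (Theorem 4).** A deterministic polynomial-time rule changes $O(\log k\,\log^*m)$ slots on *every* exchange, and $O(\log k)$ for $m\le\mathrm{poly}(k)$. The best earlier bound we know is $O(\log k\,\log m)$, and it is non-constructive [8].

Section 2 reviews earlier work. Section 3 defines the problems and proves the lower bounds, and Section 4 gives the algorithms. Section 5 derives the consequences for other settings, and Section 6 concludes.

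## 2 Related Work

**Labeling problems.** For $k=1$, our regret problem is uniform metric labeling, which has a 2-approximation [2]. For general $k$ it is a metric labeling problem with about $m^k$ labels, so the general logarithmic guarantee gives only $O(k\log m)$. Manokaran et al. [3] showed how to turn integrality gaps for labeling problems into Unique Games hardness. Our reduction follows their method, with the influence decoding of [13]. The new ingredient is the gap itself.

**History-independent allocation.** A data structure is strongly history independent if its state depends only on its current contents and its random bits [4, 5]. For assigning keys to distinct positions at load $1-\varepsilon$, Berger et al. [8] achieve expected update cost $O(1+\log\varepsilon^{-1})$. The result closest to Theorem 1 is Kuszmaul's lower bound $\tilde\Omega(\log\varepsilon^{-1})$ [9], which is tight up to $\log\log$ factors. We remove this loss.

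**Memoryless worker–task assignment.** Su et al. [6] introduced the deterministic, worst-case version. Su and Wein [7] proved lower bounds of 3 and 4. For $k$ workers and $q$ tasks, Berger et al. [8] obtained $O(\log k\log(kq))$ by the probabilistic method and $\mathrm{polylog}(kq)$ explicitly. They also showed that the cost is $k$ when $q$ is sufficiently large, so some dependence on the universe size is necessary. Kuszmaul's nearly logarithmic lower bound applies here too.

**Techniques.** Summing the slack of the triangle inequality over scales and cuts is the idea of coarse differentiation; see Lee and Raghavendra [19]. Our deterministic rule combines the classical down-compression of set systems [11] with the AKS sorting network [10]. Our item selection is a two-sided version of sequential Poisson sampling [16]. Naor et al. [17] study the more demanding version of that selection problem in which marginals must be preserved exactly.

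## 3 Problem Formulation and Hardness Results

### 3.1 Problem Formulation

Let $G=(V,E)$ be a directed social network and $[m]$ a set of items, with $m\ge k$. A *configuration* gives each user $u$ a string $A_u\in[m]^k$ with distinct entries. Let $S_u$ be the set of these entries, and let $\mathrm{dist}$ denote Hamming distance.

For each $c\in S_u$, user $u$ gains $p(u,c)\ge0$. For each $(u,v)\in E$, she also gains $\tau(u,v,c)\ge0$ if $v$ sees $c$ in the same slot, and $d_{\rm tel}\,\tau(u,v,c)$ if $v$ sees $c$ in another slot. Here $d_{\rm tel}\in[0,1)$, and plain SVGIC has $d_{\rm tel}=0$. We write $\omega=1-d_{\rm tel}$ and absorb the trade-off weight of [1] into $p$ and $\tau$.

**Definition 1 (Regret).** Let $\bar w(u,c)=p(u,c)+\sum_v\tau(u,v,c)$. The *ideal utility* $I_u$ is the sum of the $k$ largest values $\bar w(u,c)$. The *regret* of $u$ is $I_u$ minus her utility.

The regret ratio of [1] is this quantity divided by $I_u$. Minimizing the sum of ratios is equivalent to minimizing the sum of regrets. In one direction, rescale each user's utilities. In the other, add a constant to each user's preferences so that all $I_u$ become equal.

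For unrestricted $\tau$, no finite ratio is possible unless $\mathsf P=\mathsf{NP}$. To see this, take an instance of Exact Cover by 3-Sets in which every element is in some set. Let the elements be users and the sets be items, with $k=1$. Put $p(u,c)=1$ for $u\in c$ and $\tau(u,v,c)=1$ for distinct $u,v\in c$, and let all other utilities be zero. Zero regret is attainable exactly when an exact cover exists. We therefore study the following problem.

> **Problem: Minimum-Regret SVGIC (SVGIC-R).**
>
> **Given:** $G$, $m$, $k$, $\omega$, preferences $p(u,c)$, and item-independent social utilities $\tau(u,v,c)=\tau(u,v)$.
>
> **Find:** A configuration of minimum total regret.

Let $p_u^*$ be the sum of the $k$ largest preferences of $u$. The total regret is

$$\sum_u\Big(p_u^*-\sum_{c\in S_u}p(u,c)\Big)+\sum_{(u,v)\in E}\tau(u,v)\Big((1-\omega)\,|S_u\setminus S_v|+\omega\,\mathrm{dist}(A_u,A_v)\Big).\tag{1}$$

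Let $\Delta=\{x\in[0,1]^m:\sum_cx^c=k\}$. Since $\mathrm{dist}(A_u,A_v)\ge|S_u\setminus S_v|$, the following linear program is a relaxation. It is the compact LP of [1], written in terms of regret.

$$\min_{x_u\in\Delta}\ \sum_u\Big(p_u^*-\sum_cp(u,c)\,x_u^c\Big)+\sum_{(u,v)\in E}\tau(u,v)\,\tfrac12\|x_u-x_v\|_1.\tag{2}$$

### 3.2 The Cost of Slot Alignment

**Definition 2 (Layout rule).** A *layout rule with $h$ spare slots* maps each $k$-set $S\subseteq[m]$ to a string $\varphi(S)$ of length $k+h$. The string contains each item of $S$ once and has the blank symbol $\bot$ elsewhere. Unless stated otherwise, $h=0$.

Two $k$-sets are *adjacent* if they differ by exchanging one item. Let $D(t)$ be the mean of $\mathrm{dist}(\varphi(S),\varphi(S'))$ over all pairs with $|S\setminus S'|=t$. Clearly $D(t)\ge t$.

**Theorem 1.** *Let $\kappa=\min\{k,m-k\}\ge1$. Every layout rule without spare slots satisfies*
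$$D(1)\ge1+\tfrac13\lfloor\log_2\kappa\rfloor .$$
*Every layout rule with $1\le h\le\kappa$ spare slots satisfies*
$$D(1)\ge\tfrac23+\tfrac13\lfloor\log_2(\kappa/h)\rfloor .$$

The triangle inequality gives $D(2t)\le2D(t)$. The next lemma shows that it has linear slack at every scale above $h$.

**Lemma 1.** *If $2t\le\kappa$, then $2D(t)-D(2t)\ge(2t-h)/3$.*

*Proof.* Fix disjoint item sets $T,B_1,B_2,B_3,B_4$ with $|T|=k-2t$ and $|B_i|=t$. Call the six sets $T\cup B_i\cup B_j$, $i<j$, *states*. They form an octahedron $O$. Its 12 edges join states that share a block, and its 3 diagonals join states that share none. Its eight faces are the sets $F_i$ of states containing $B_i$, together with their complements $\bar F_i$.

For a symbol $c\in[m]\cup\{\bot\}$ and a slot $s$, define the *cell* $P(c,s)\subseteq O$ as the set of states in which slot $s$ holds $c$. The distance between the layouts of two states is half the number of cells that separate them. Let $e(P)$ and $g(P)$ count the edges and diagonals cut by $P$. Then

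$$2\cdot(\text{mean distance on edges})-(\text{mean distance on diagonals})=\frac1{12}\sum_{\text{cells }P}\big(e(P)-2g(P)\big).\tag{3}$$

Up to complementation, the possible cells are as follows.

| $P$ | $e(P)$ | $g(P)$ | $e(P)-2g(P)$ |
|---|---|---|---|
| empty | 0 | 0 | 0 |
| one state | 4 | 1 | 2 |
| two states on an edge | 6 | 2 | 2 |
| two states on a diagonal | 8 | 0 | 8 |
| a face | 6 | 3 | 0 |
| three states containing a diagonal | 8 | 1 | 6 |

Call a cell *irregular* if it is not $\emptyset$, $O$, or a face. If there are $N$ irregular cells, then (3) is at least $N/6$. We show that $N\ge4t-2h$.

Give a cell charge $+1$ if it equals some $F_i$, charge $-1$ if it equals some $\bar F_i$, and charge $0$ otherwise. For an item or slot $y$, let $\chi(y)$ be the total charge of its cells and $n(y)$ the number of its irregular cells. The cells of a slot include its blank cell.

- The cells of an item $y\in B_i$ partition $F_i$. Either one of them is $F_i$, or at least two are irregular. Hence $\chi(y)\ge1-n(y)/2$.
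- The cells of a slot, or of an item in $T$, partition $O$. Two disjoint faces are complementary and have opposite charges. So $\chi(y)\ne0$ only if exactly one cell is a face. In that case the opposite face is split into at least two irregular cells. Hence $|\chi(y)|\le n(y)/2$.

Thus the total charge of the items is at least $4t-N/2$, and that of the slots is at most $N/2$. The two totals differ only by the charges of blank cells. The sizes of the blank cells sum to $6h$, so at most $2h$ of them are faces. Therefore $4t-N/2\le N/2+2h$, as required.

Finally, choose $T,B_1,\dots,B_4$ uniformly at random. Each edge becomes a uniform pair with $|S\setminus S'|=t$, and each diagonal a uniform pair with $|S\setminus S'|=2t$. Taking expectations in (3) proves the lemma. ∎

*Proof of Theorem 1.* Lemma 1 can be written as
$$\frac{D(t)}t\ge\frac{D(2t)}{2t}+\frac13-\frac h{6t}.$$
For $h=0$, sum over $t=2^j$ with $0\le j<\lfloor\log_2\kappa\rfloor$, and use $D(t)\ge t$ at the last scale.

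For $h\ge1$, sum over $t=2^jh$ with $0\le j<\lfloor\log_2(\kappa/h)\rfloor$. The subtracted terms total at most $1/3$. Moreover $D(1)\ge D(h)/h$, by performing $h$ exchanges in random order and applying the triangle inequality. ∎

### 3.3 Hardness Result and Integrality Gap

A *unique game* is a distribution on the edges $(w,z)$ of a bipartite graph, with a permutation $\pi_{wz}$ of $[R]$ on each edge. Its value is the maximum, over labelings $\sigma$, of $\Pr[\sigma(w)=\pi_{wz}(\sigma(z))]$. A task is *UG-hard* if, for some $\delta>0$ and every fixed $R$, distinguishing value at least $1-\delta$ from value at most $\delta$ reduces to it in polynomial time. Under Khot's conjecture [14], a proof of which was recently announced [15], UG-hard tasks are NP-hard.

**Theorem 2.** *Fix $k\ge2$ and $\omega\in(0,1]$, and let $\alpha=1+\frac13\lfloor\log_2k\rfloor$. Already for $m=2k$, the integrality gap of (2) is at least $1-\omega+\omega\alpha$. For every $\varepsilon>0$, it is UG-hard to approximate SVGIC-R within $1-\omega+\omega\alpha-\varepsilon$.*

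We use one analytic tool. Let $\Omega$ be a finite set with the uniform measure. A *$\rho$-correlated pair* $(g,g')$ in $\Omega^R$ is obtained by choosing $g$ uniformly and resampling each coordinate independently with probability $1-\rho$.

For $f:\Omega^R\to[0,1]$, let $\mathrm{Inf}_i^{\le L}(f)$ be the total squared norm of the Efron–Stein components of $f$ that have degree at most $L$ and involve coordinate $i$. These influences are convex in $f$, each is at most 1, and their sum is at most $L$.

**Lemma 2.** *Fix $\Omega$, an integer $\ell\ge2$, $\rho=1-2/\ell^2$ and $\eta>0$. There are $\zeta>0$ and $L$, independent of $R$, with the following property. If $f:\Omega^R\to[0,1]$ has mean $\mu$ and all $\mathrm{Inf}_i^{\le L}(f)\le\zeta$, then*
$$\mu-\mathbb E[f(g)f(g')]\ge\mu(1-\mu)/\ell-\eta .$$

*Proof.* The Majority Is Stablest theorem [12, Theorem 4.4] gives $\zeta$ and $L$ such that $\mathbb E[f(g)f(g')]\le\Gamma_\rho(\mu)+\eta$. Here $\Gamma_\rho(\mu)$ is the probability that two $\rho$-correlated standard Gaussians both lie below their $\mu$-quantile. It is nondecreasing in $\rho$.

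As in [18], rotate a Gaussian into an independent one in $\ell$ equal steps. A union bound over the steps gives $\mu(1-\mu)\le\ell\,(\mu-\Gamma_{\cos(\pi/2\ell)}(\mu))$. The lemma follows because $\rho\le\cos(\pi/2\ell)$. ∎

*Proof of Theorem 2.* Say that a user has *type* $S$ if her preference is $k$ on the items of $S$ and $0$ elsewhere. Showing her any other set causes regret at least $k\ge\alpha$.

**Integrality gap.** Create one user of each type $S\in\binom{[2k]}k$, and spread social utility of total weight 1 uniformly over adjacent pairs. The indicator vectors of the types have LP value 1. A configuration that respects all types is a layout rule. Its regret is $1-\omega+\omega D(1)$, and $D(1)\ge\alpha$ by Theorem 1.

**Reduction.** Let $\Omega$ be the group of permutations of $[k]$. Fix a bijection $r_S:[k]\to S$ for every $k$-set $S$. For adjacent $S,S'$, let $e_{SS'}:S\to S'$ be the bijection that fixes $S\cap S'$ pointwise, and put $\gamma_{SS'}=r_{S'}^{-1}e_{SS'}r_S\in\Omega$. For a large integer $b$, take $\rho,\zeta,L$ from Lemma 2 with $\ell=b^2$ and $\eta=1/(b^3k!)$.

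Given a unique game, create a user $(z,S,g)$ of type $S$ for every right vertex $z$, every $S$, and every $g\in\Omega^R$. Write $(g^\pi)_j=g_{\pi(j)}$. There are two kinds of friendships, weighted in proportion to the following distributions.

- *Exchange edges, of total weight 1.* Draw a game edge $(w,z)$, a uniform adjacent pair $(S,S')$, and a uniform $g$. Join $(z,S,g)$ to $(z,S',\gamma_{SS'}g)$, where $\gamma_{SS'}$ multiplies every coordinate on the left.
- *Consistency edges, of total weight $b^3$.* Draw $w$, two conditionally independent neighbors $z,z'$, a uniform $S$, and a $\rho$-correlated pair $(g,g')$. Join $(z,S,g^{\pi_{wz}})$ to $(z',S,(g')^{\pi_{wz'}})$.

Loops cost nothing and are discarded. A configuration that respects all types has regret
$$1-\omega+\omega\,(C_{\rm ex}+b^3C_{\rm con}),$$
where $C_{\rm ex}$ and $C_{\rm con}$ are the mean distances on the two kinds of edges.

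**Completeness.** Suppose $\sigma$ has value at least $1-\delta$. Show user $(z,S,g)$ the string $r_S\circ g_{\sigma(z)}$. By the definition of $\gamma_{SS'}$, every exchange edge has distance 1. The ends of a consistency edge agree unless one of its two game edges is violated or coordinate $\sigma(w)$ is resampled. Therefore
$$C_{\rm ex}+b^3C_{\rm con}\le1+2kb^3\delta+2k/b.\tag{4}$$

**Soundness.** Suppose the game has value at most $\delta$. We may assume that the configuration respects all types and that $C_{\rm con}\le k/b^3$, since otherwise its regret is already at least $1-\omega+\omega\alpha$.

For each ordering $A$ of $S$, let $f_{z,S,A}(g)$ indicate that user $(z,S,g)$ is shown $A$. Put
$$F_{w,S,A}(g)=\mathbb E_{z\mid w}\,f_{z,S,A}(g^{\pi_{wz}}),\qquad \mu_{w,S,A}=\mathbb E_g\,F_{w,S,A}(g).$$
Call $w$ *bad* if $\mathrm{Inf}_i^{\le L}(F_{w,S,A})>\zeta$ for some $S,A,i$. Let $\beta$ be the probability that $w$ is bad.

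Label each bad $w$ with such an $i$. Give each $z$ a random label from the list of coordinates whose influence on some $f_{z,S,A}$ is at least $\zeta/2$. This list has size at most $2QL/\zeta$, where $Q=(2k)!/k!$ counts the pairs $(S,A)$. By convexity, a random neighbor $z$ of a bad $w$ lists $\pi_{wz}^{-1}(i)$ with probability at least $\zeta/2$. Hence $\beta\le4QL\delta/\zeta^2$.

Let $\varphi_w(S)$ be an ordering $A$ maximizing $\mu_{w,S,A}$, and let $\mathrm{err}_{w,S}=1-\max_A\mu_{w,S,A}$. If $w$ is not bad, Lemma 2 shows that a consistency edge drawn with this $w$ and $S$ has unequal ends with probability at least
$$\sum_A\Big(\frac{\mu_{w,S,A}(1-\mu_{w,S,A})}{b^2}-\eta\Big)\ge\frac{\mathrm{err}_{w,S}}{b^2}-\frac1{b^3}.$$
Consequently $\mathbb E\,\mathrm{err}_{w,S}\le(k+1)/b+\beta$.

Given $w,S,S'$, the two ends of an exchange edge differ from $\varphi_w(S)$ and $\varphi_w(S')$ with probabilities $\mathrm{err}_{w,S}$ and $\mathrm{err}_{w,S'}$. Each $\varphi_w$ is a layout rule, so Theorem 1 gives
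$$C_{\rm ex}\ge\alpha-2k\big((k+1)/b+\beta\big).\tag{5}$$
Choose $b$ large and then $\delta$ small. The right sides of (4) and (5) approach $1$ and $\alpha$, which proves the theorem. ∎

## 4 Algorithm Design

Our algorithm, *Select-then-Align* (SAL), first chooses item sets and then arranges them. In both steps all users share the same random choices.

> **Algorithm 1: SAL**
> 1. Solve (2) to obtain $(x_u)_{u\in V}$.
> 2. Give each user $u$ the set $S(x_u)$ defined in Section 4.1.
> 3. Draw an independent uniform order of $[m]\times[k]$.
> 4. For each user, scan the pairs $(c,s)$ in this order. Place $c$ in slot $s$ if $c$ is in her set and neither $c$ nor $s$ has been used.

**Theorem 3.** *SAL runs in polynomial time. On every instance of SVGIC-R, its expected regret is at most $10\,(1+\omega(\ln k+2))$ times the value of (2).*

### 4.1 Rounding the LP Relaxation to Item Sets

Draw independent uniform numbers $U_c\in(0,1)$. For $\xi\in[0,1]$, define the key
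$$K_c(\xi)=\begin{cases}(U_c-\xi)/\xi&\text{if }U_c\ge\xi,\\(U_c-\xi)/(1-\xi)&\text{if }U_c<\xi,\end{cases}$$
so that $K_c(0)=+\infty$ and $K_c(1)=-\infty$. The key decreases with $\xi$, and for $z\ge1$,
$$\Pr[K_c(\xi)\le z-1]=\min\{1,z\xi\},\qquad\Pr[K_c(\xi)\ge1-z]=\min\{1,z(1-\xi)\}.\tag{6}$$
For $x\in[0,1]^m$, let $S(x)$ consist of the $k$ items with the smallest keys $K_c(x^c)$, with ties broken by index. If $x\in\Delta$, then $S(x)$ contains every item with $x^c=1$ and no item with $x^c=0$.

**Lemma 3.** *For $x,y\in\Delta$, we have $\mathbb E\,|S(x)\setminus S(y)|\le10\cdot\frac12\|x-y\|_1$.*

*Proof.* Fix $0<\delta\le1/2$. We first prove a tail bound. Suppose numbers $b_c\in[0,1]$ sum to $n-\beta$, where $n$ is an integer. Let $z\ge1$ satisfy $z\beta\le1+z\delta$. For independent events with probabilities $\min\{1,zb_c\}$, we claim that
$$\Pr[\text{fewer than }n\text{ events occur}]\le e^{2-(1-\delta)z}.\tag{7}$$
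Suppose $n-j$ of the events are certain. We may assume $j\ge1$. The number $Y$ of other events that occur has mean at least $z(j-\beta)\ge zj-1-z\delta$. Thus
$$\Pr[Y\le j-1]\le z^{j-1}\,\mathbb E z^{-Y}\le z^{j-1}e^{-(1-1/z)\mathbb EY}\le z^{j-1}e^{-(z-1)j+1+z\delta}.$$
Since $z\le e^{z-1}$, this proves (7).

Now let $x\in\Delta$, and raise one coordinate $x^a=\xi$ to $\xi+\delta\le1$. Let $T$ be the $k$-th smallest key among the other items. The selected set changes only if $K_a(\xi+\delta)\le T\le K_a(\xi)$, and then by one exchange. The case $T=+\infty$ would force $\xi=1$, so it does not occur. The case $T=-\infty$ forces $\xi=0$ and causes no change.

Condition on a finite $T$ and put $z=1+|T|$. By (6), the probability of a change is at most $\delta z$. It is zero if $T\ge0$ and $z\xi\ge1$, or if $T<0$ and $z(1-\xi-\delta)\ge1$. So the overall probability of a change is at most
$$\delta\Big(1+\int_1^{1/\xi}\Pr[T>z-1]\,dz+\int_1^{1/(1-\xi-\delta)}\Pr[T<1-z]\,dz\Big).$$

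If $T>z-1$, fewer than $k$ other keys are at most $z-1$. Here (7) applies with $b_c=x^c$, $n=k$ and $\beta=\xi$. If $T<1-z$, fewer than $m-k$ other keys are at least $1-z$. Here (7) applies with $b_c=1-x^c$, $n=m-k$ and $\beta=1-\xi$. Each integral is therefore at most
$$\int_1^\infty\min\{1,e^{2-(1-\delta)z}\}\,dz=\frac3{1-\delta}-1,$$
and the probability of a change is at most $(5+O(\delta))\delta$.

If $x'\in\Delta$ arises from $x$ by moving mass $\delta$ from item $b$ to item $a$, then $x+\delta e_a=x'+\delta e_b$. Applying the bound at both $x$ and $x'$ gives $\mathbb E|S(x)\setminus S(x')|\le(10+O(\delta))\delta$. We can pass from $x$ to $y$ inside $\Delta$ by arbitrarily small moves of total mass $\frac12\|x-y\|_1$. The lemma follows. ∎

### 4.2 Aligning the Slots

Steps 3 and 4 define a random layout rule $\varphi$. It is the CSF rounding of [1], applied to the point that spreads each selected item evenly over the slots. Logarithmic expected cost for randomized allocation was already known [8]. We include a short analysis because its constant is within a factor of about 2.1 of Theorem 1.

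**Lemma 4.** *For all $k$-sets $S,S'$, we have $\mathbb E\,\mathrm{dist}(\varphi(S),\varphi(S'))\le(\ln k+3)\,|S\setminus S'|$.*

*Proof.* Run the scan simultaneously on $S$ (the large run) and $S\setminus\{a\}$ (the small run). A pair that is still available in either run has not been scanned. So the next such pair is uniform among them. When the large run has $f$ unused items and $f$ unused slots, the process is in one of two states.

- In state $\mathsf A_f$, the small run has the same unused slots and lacks one of the unused items. With probability $1/f$, the next available pair uses this item. Only the large run takes it, and the state becomes $\mathsf B_{f-1}$. Otherwise both runs take the pair, and the state becomes $\mathsf A_{f-1}$.
- In state $\mathsf B_f$, the small run has the same unused items and one additional unused slot. With probability $1/(f+1)$, the next available pair uses this slot. Only the small run takes it, and the state becomes $\mathsf A_f$. Otherwise both runs take the pair, and the state becomes $\mathsf B_{f-1}$.

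Let $q_f$ be the probability of visiting $\mathsf A_f$. Then $q_k=1$ and
$$q_{f-1}=q_f(1-1/f)^2+1/f,$$
where we use this formula to define $q_0=1$.

A slot ends with different contents exactly when the large run fills it alone. So the expected distance between the two runs is $M=\sum_{f=1}^kq_f/f$. Summing the recurrence over $f$ gives
$$2M=\sum_{f=1}^k\frac1f+\sum_{f=1}^k\frac{q_f}{f^2}\le\ln k+3 .$$
For adjacent sets, compare both with their intersection. The general case follows from the triangle inequality. ∎

*Proof of Theorem 3.* By Lemmas 3 and 4, the expectation of each social term in (1) is at most $10(1-\omega+\omega(\ln k+3))$ times the corresponding term of (2).

For the preference terms, fix $u$ and put $P_\theta=\{c:p(u,c)>\theta\}$. Writing $x(P)=\sum_{c\in P}x^c$, every $x\in\Delta$ satisfies
$$p_u^*-\sum_cp(u,c)x^c=\int_0^\infty\big(\min\{k,|P_\theta|\}-x(P_\theta)\big)\,d\theta .$$
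Fix $P=P_\theta$ and let $\nu=\min\{k,|P|\}-x_u(P)$. Move mass $\nu$ of $x_u$ into $P$ to obtain $y\in\Delta$. Either $y$ equals 1 on $P$, or it vanishes outside $P$. In both cases $|S(y)\cap P|=\min\{k,|P|\}$. Lemma 3 now gives
$$\mathbb E\big[\min\{k,|P|\}-|S(x_u)\cap P|\big]\le10\nu .$$
Integrating over $\theta$ bounds the expected preference regret by 10 times its LP value. ∎

### 4.3 Derandomizing the Layout

Lemma 4 controls each pair of sets in expectation. We now construct one rule that controls all pairs at once.

**Theorem 4.** *For $m\ge k\ge2$ there is a deterministic layout rule $\varphi$, computable in time $\mathrm{poly}(k,\log m)$, such that all $k$-sets $S,S'$ satisfy*
$$\mathrm{dist}(\varphi(S),\varphi(S'))\le O\Big(\log k\cdot\Big(1+\log^*\frac{\log m}{\log k}\Big)\Big)\cdot|S\setminus S'| .$$

We route the items through a fixed network of *wires*, each of which holds at most one item. Each item starts on its own wire. A *layer* is a set of disjoint wire pairs, each with a low and a high wire. An item on a high wire moves to the low wire exactly when the low wire is vacant.

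Compare the run on a set $X$ with the run on $X\cup\{a\}$. Initially the second run occupies one additional wire, which we call the *surplus wire*. A layer has a *collision* if it pairs the surplus wire with an occupied wire.

**Lemma 5.** *After every layer, the second run occupies the wires of the first run and exactly one more. The number of wires with different contents is at most one plus the number of collisions so far.*

*Proof.* A pair without the surplus wire has the same occupancy in both runs. Its contents move in the same way, so its number of differing wires is unchanged.

If the surplus wire is paired with a vacant wire, the low wire becomes the surplus wire. This pair has one differing wire both before and after the layer.

In a collision, the second run fills both wires, while the first run ends with only the low wire filled. So the high wire becomes the surplus wire. The pair has at least one differing wire before the layer and at most two after it. ∎

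Lemma 5 applied to a sorting network already gives cost $O(\log m)$. To improve this, we first shrink the universe with a deep network that has few collisions. Let $r=\lfloor\log_2k\rfloor$. A *compression round* on the wires $\{0,1\}^\ell$ has $\ell$ layers. Layer $i$ pairs the strings that differ only in coordinate $i$, and the string with a 0 there is low.

**Lemma 6.** *If at most $k$ wires are occupied, then after a compression round every occupied wire has Hamming weight at most $r$. If $|X\cup\{a\}|\le k$, the round has at most $r$ collisions.*

*Proof.* After layer $i$, the occupied set is closed under changing coordinate $i$ from 1 to 0. A later layer $j$ preserves this property. Indeed, take two pairs of layer $j$ that differ only in coordinate $i$. The pair with a 0 in that coordinate holds at least as many items as the other, and the layer packs both pairs toward their low wires.

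The final occupied set is thus closed downward. If it contains a string of weight $j$, it has at least $2^j$ elements, so $j\le r$.

By the proof of Lemma 5, coordinate $i$ of the surplus wire is 1 after layer $i$ exactly when that layer has a collision. Later layers leave this coordinate unchanged. The number of collisions therefore equals the weight of the final surplus wire, which is at most $r$. ∎

*Proof of Theorem 4.* Start with $\ell=\lceil\log_2m\rceil$, and put each item on the wire given by its binary name. While $\ell>12r$, perform a compression round and then rename each string of weight at most $r$ by its rank among all such strings. This renaming is fixed and injective, so it preserves both conclusions of Lemma 5. The new length satisfies
$$\ell'=\Big\lceil\log_2\sum_{j\le r}\binom\ell j\Big\rceil\le r\log_2(2e\ell/r).$$
Put $\sigma=\ell/(4r)>3$. Since $8e<27<\sigma^3$, we get $\ell'/(4r)\le\log_2\sigma$. Hence there are $O(1+\log^*(\log m/\log k))$ rounds.

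At most $2^{12r}\le k^{12}$ wires remain. Apply the AKS sorting network [10], which is constructible in polynomial time and has depth logarithmic in the number of wires. It moves any $j\le k$ items onto the first $j$ wires. We use the first $k$ wires as the slots.

Each compression round has at most $r$ collisions, and the sorting network has at most one in each of its $O(\log k)$ layers. Lemma 5 gives the stated bound between a $k$-set and any of its $(k-1)$-subsets. The triangle inequality extends it to all pairs of $k$-sets.

A compression round is simulated by storing only the occupied wires, and the ranks are sums of binomial coefficients. The running time is therefore $\mathrm{poly}(k,\log m)$. ∎

## 5 Extensions to Other Scenarios

**A. History-independent allocation.** An allocator stores up to $(1-\varepsilon)N+1$ keys in $N$ positions, and its layout depends only on the current keys and its random bits. The cost of an update is the number of keys inserted, deleted or moved.

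**Corollary 1.** *For $1/N\le\varepsilon\le1/2$ and a universe of at least $2N$ keys, the optimal expected update cost is $\Theta(\log\varepsilon^{-1})$.*

*Proof.* The upper bound is from [8]. For the lower bound, let $k=\lfloor(1-\varepsilon)N\rfloor+1$ and $h=N-k<\varepsilon N$. Every fixing of the random bits gives a layout rule with $h$ spare slots. By Theorem 1 and averaging, some fixed adjacent pair has expected distance $\Omega(\log\varepsilon^{-1})$. One deletion and one insertion connect this pair, and each unit of cost changes at most two positions. ∎

**B. Memoryless worker–task assignment.** A deterministic function assigns $k$ workers to each size-$k$ multiset of tasks from $[q]$. Its *switching cost* is the largest number of workers reassigned when one element of the multiset is replaced.

**Corollary 2.** *For $k\ge2$ and $q\ge2k$, the optimal switching cost is $\Omega(\log k)$ and $O(\log k\,\log^*q)$. For $2k\le q\le k^{O(1)}$ it is $\Theta(\log k)$. The upper bounds are attained in time $\mathrm{poly}(k,\log q)$.*

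*Proof.* For the lower bound, restrict to multisets without repetitions and apply Theorem 1. For the upper bound, represent $j$ copies of task $c$ by the items $(c,1),\dots,(c,j)$. Replacing one task exchanges one item, so Theorem 4 applies with $m=kq$. ∎

**C. Dynamic shopping groups.** Suppose the item sets come from an arbitrary recommender. Under the rule of Theorem 4, a user's shelf depends only on her own set. Users can therefore join, leave or change their sets without moving anyone else's items, and the bound of Theorem 4 holds for every pair at all times.

**D. Item-dependent social utilities.** Suppose $\tau(u,v)\le\tau(u,v,c)\le C\,\tau(u,v)$ for all $c$. Form the SVGIC-R instance with preferences $\bar w(u,c)$ and social utilities $\tau(u,v)$. The true regret of any configuration lies between its regret in this instance and $C$ times that value. Hence SAL is an $O(C(1+\omega\log k))$-approximation.

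## 6 Conclusion

Aligning $k$ distinct items across users costs a logarithmic factor. This factor is the integrality gap and the Unique Games threshold of regret minimization with item-independent social utilities. The same bound determines the cost of history-independent allocation and, for polynomial universes of size at least $2k$, of memoryless worker–task assignment.

Two gaps remain. For randomized layout rules, the leading constant of $\ln k$ lies between $1/(3\ln2)$ and $1$. For deterministic rules on superpolynomial universes, our bounds differ by a factor of at most $O(\log^*m)$.
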